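\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does the Cross-Entropy Loss Separate Classes?\\ Exact Features and a Separability Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that an inter-class distance exceeds an intra-class distance in the feature space of a network trained with the cross-entropy loss. Our main result finds the optimal features exactly. It covers any number of classes, any permutation-symmetric distribution with linear scores, and any 1-Lipschitz network placed between two layers with weight decay. At every loss value, the optimal features are a rescaled isometric copy of the label-relevant part of the input, so the loss produces no intra-class compactness at all. For a symmetric mixture of $C$ Gaussians with Bayes loss $L^*$, the probability equals $\Phi\big(4\log(1/L^*)/\sqrt{3C}\big)+o(1)$ as $C$ grows. It can therefore stay at chance level while the loss tends to zero. The same law holds for ReLU networks of every depth as ordinary weight decay vanishes. We then prove that one extra linear layer with weight decay, placed after a Lipschitz network, forces separation on any well separated and concentrated data, with no symmetry required. On the Gaussian mixture it lowers the required squared distance between class means from order $\sqrt C$ to order $\log C$. Further optimization destroys this separation again, at a sharp threshold of $(L^*)^{4+o(1)}$ for the excess loss.
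\end{abstract}

\section{Introduction}

A network trained for classification is often reused as a feature extractor for verification, retrieval or one-shot recognition. These tasks compare distances between features, whereas the cross-entropy loss asks only that a linear layer can tell the classes apart. It is widely believed that this loss leaves the classes separable but not compact, and many modified losses have been proposed for that reason \cite{sun,wen,liu,wang}.

Das and Chaudhuri \cite{dc} noted that this belief lacked a theory. They studied the probability that a point is farther from a point of another class than from a point of its own class, which we call the \emph{separability}. They bounded it from below in terms of the loss value, after postulating a law for the per-sample loss, a line-shaped geometry for each class in logit space, and Gaussian last-layer weights. Their bound improves as the loss falls and as the number of classes grows. It leaves open which geometry training actually produces.

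Most later theory concerns neural collapse \cite{papyan}, in which every class shrinks to a point. Collapse is optimal when the features are treated as free variables \cite{lu,zhu}. On the training set, it has also been established for wide networks with the square loss and several final linear layers \cite{jacot2}, and for very deep residual networks \cite{sukenik2}. Hong and Ling \cite{hong} treat shallow ReLU networks with a penalty on the activations and leave weight decay open. Galanti et al.\ \cite{galanti} show how collapse, once achieved, transfers to new samples. In the other direction, E and Wojtowytsch \cite{e} give shallow examples without exact collapse, and Hui et al.\ \cite{hui} observe that collapse fails on test data. These results do not determine the separability on the data distribution, which can be perfect even when collapse fails.

Our contributions are as follows. In \textbf{Theorem 1}, the main result, we find all optimal features of a large class of nonlinear networks when the classes are equally similar to each other. The features preserve the geometry of the label-relevant input, whatever the loss value. In \textbf{Theorem 2}, we give conditions under which gradient flow reaches these features, even from a perfectly separated start. In \textbf{Theorem 3}, we drop the symmetry and find the features of deep ReLU networks under vanishing weight decay. In \textbf{Theorem 4}, we obtain the exact relation between separability, loss and the number of classes for Gaussian data. In \textbf{Theorem 5}, we show that a linear embedding layer forces separation on general data. Lastly, in \textbf{Theorem 6}, we locate the excess loss below which that separation is lost.

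We know of no earlier proof that optimal cross-entropy features can have vanishing loss and chance-level separability. The closest precursor of \textbf{Theorem 1} is the result of Lyu et al.\ \cite{lyu} that max-margin two-layer Leaky ReLU networks are linear on two-class, linearly separable data invariant under $x\mapsto-x$. We share their idea of pairing a point with its mirror image. \textbf{Theorem 3} uses the Schatten cost of linear networks \cite{dai} and Jacot's idea of applying it to Jacobians \cite{jacot1}. \textbf{Theorem 5} uses the low-rank bias of stacked layers, which has been studied as an obstacle to the simplex geometry of neural collapse \cite{sukenik1,garrod1,garrod2}. Here that bias is what makes the classes compact.

\section{Problem Description and Preliminaries}

Let $(x,y)$ be a random labelled point with $y\in\{1,\dots,C\}$, $C\ge2$ and $\E\|x\|^2<\infty$. A network computes features $\phi(x)\in\R^n$ and logits $f(x)=A\phi(x)+b$. With $p(\cdot)$ denoting the Softmax map, its loss is
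\[
L=\E\big[-\log p_y(f(x))\big].
\]
The infimum of $L$ over all functions $f$ is the Bayes loss $L^*$. Choose an ordered pair $c\ne c'$ of classes uniformly. Independently draw $x_1,x_2$ from class $c$ and $x_3$ from class $c'$. The separability of $\phi$ is
\[
\Sep(\phi)=\Pro\big(\|\phi(x_1)-\phi(x_3)\|>\|\phi(x_1)-\phi(x_2)\|\big).
\]
Continuously distributed features that are independent of the label have $\Sep=1/2$.

Vector norms are Euclidean, $\sigma$ is the ReLU, and $\Phi$ is the standard normal cdf. Let $V\subset\R^C$ be the subspace of vectors whose entries sum to zero, and let $P$ be the orthogonal projection onto $V$. The plots in \cite{dc} take all classes to be equally similar. We use the following version of that setting.

\begin{assumption}
In orthonormal coordinates, $x=(z,\xi)\in V\times\R^{d'}$ with $d'\ge0$, and $z$ is not almost surely zero. Permuting the entries of $z$ does not change the law of $x$. For some $r\in(0,\infty]$, we have $\Pro(y=c\mid x)=p_c(rz)$. The case $r=\infty$ means that $z$ almost surely has a unique largest entry, with index $y$, and then $p(rz)$ stands for $e_y$.
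\end{assumption}

The law is otherwise arbitrary. It may be a finite dataset, and $\xi$ may depend on $z$. In the following two examples $y$ is uniform.
\begin{itemize}
\item \emph{The Gaussian mixture:} $x=z=rPe_y+g$, with $g$ standard Gaussian on $V$. Any two class means are at distance $\Delta=\sqrt2\,r$.
\item \emph{The cubes:} $x$ is uniform on $4e_y+[-1,1]^C$. Here $z=Px$ and $r=\infty$.
\end{itemize}

Let $\ell(s)$ be the loss of the logits $sz$. For $i<j$, put $v_{ij}=e_i-e_j$ and $\delta_{ij}=z_i-z_j$, and let $\tau_{ij}$ exchange $z_i$ and $z_j$. Regarding $V$ as a subspace of the input space, we have
\begin{equation}\label{eq:basic}
x-\tau_{ij}x=\delta_{ij}v_{ij},\qquad \sum_{i<j}v_{ij}v_{ij}^T=CP.
\end{equation}

\begin{lemma}
Under Assumption 1, let $0\le s<r$ and $w_{ij}(x)=\int_s^r p_i(tz)p_j(tz)\,dt$. Then $w_{ij}$ is positive, almost surely finite and invariant under $\tau_{ij}$, with $w_{ij}|\delta_{ij}|\le1$. Moreover,
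\[
p(rz)-p(sz)=\sum_{i<j}w_{ij}\delta_{ij}v_{ij},
\qquad
\E[w_{ij}\delta_{ij}^2]=\frac{-2\ell'(s)}{C(C-1)}.
\]
\end{lemma}
\noindent\textbf{Proof}: The Jacobian of Softmax is $\mathrm{diag}(p)-pp^T=\sum_{i<j}p_ip_jv_{ij}v_{ij}^T$. Integrating $\frac{d}{dt}p(tz)$ gives the first identity. The bound follows from $p_i(tz)p_j(tz)\le e^{-t|\delta_{ij}|}$. When $r=\infty$, one of the two factors decays exponentially, so $w_{ij}$ is finite. Finally,
$-\ell'(s)=\E\ip{p(rz)-p(sz)}{z}=\sum_{i<j}\E[w_{ij}\delta_{ij}^2]$, and the terms are equal by symmetry. \qed

\medskip
Put $\lambda_0=-\ell'(0)/(C-1)>0$. By \textbf{Lemma 1}, each $\lambda\in(0,\lambda_0)$ determines a unique $s_\lambda\in(0,r)$ with $-\ell'(s_\lambda)=\lambda(C-1)$. As $\lambda$ varies, $\ell(s_\lambda)$ takes every value in $(L^*,\log C)$.

\section{Main Results}

All proofs for this section are given in the supplementary material.

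We begin with networks and objectives of the form
\begin{equation}\label{eq:J}
\phi(x)=\psi(Ux),\qquad J=L+\frac\lambda2\big(\|A\|_F^2+\|U\|_F^2\big),
\end{equation}
where $\psi$ is any 1-Lipschitz map between Euclidean spaces. The choice $\psi(h)=\sigma(h+\beta)$ gives the usual two-layer ReLU network with weight decay and unpenalized biases. The map $\psi$ may also be a trainable, spectrally normalized network of any depth and width.

\begin{theorem}
Under Assumption 1, let $\lambda\in(0,\lambda_0)$, $s=s_\lambda$ and $J^*=\ell(s)+\lambda(C-1)s$. Every network \eqref{eq:J} has $J\ge J^*$. If $J=J^*$, then $L=\ell(s)$ and
\[
\|\phi(x)-\phi(x')\|=\sqrt s\,\|z-z'\|
\]
almost surely, for independent inputs $x,x'$. Along any sequence of networks with $J\to J^*$, we have $L\to\ell(s)$, and the distances converge in probability to $\sqrt s\,\|z-z'\|$.

The value $J^*$ is the infimum over two-layer ReLU networks of any width at least $C-1$. They attain it if $z$ is bounded.
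\end{theorem}

The network discards $\xi$ and changes nothing else. Thus $\Sep(\phi)=\Sep(z)$ \emph{at every loss value}. When ties between distances have probability zero, as in both examples, $\Sep(\phi)\to\Sep(z)$ along every minimizing sequence.

The cause is not a lack of capacity. On the cubes, the hidden units $\sigma(x_c-1)$ produce features $te_y$ with $t\in[2,4]$. Their intra-class distances are at most $2$ and their inter-class distances are at least $2\sqrt2$. These features have $\Sep=1$, and they allow an arbitrarily small loss. The objective rejects them, and adding a margin to the loss does not help.

\begin{corollary}
If $r=\infty$, Theorem 1 also holds for the additive-margin loss $-\log p_y(f-me_y)$ with any $m\ge0$, when $\ell$, $\lambda_0$ and $s_\lambda$ are defined from that loss. On the cubes, all minimizers have the same separability for every $m\ge0$ and $\lambda\in(0,\lambda_0)$, and this value tends to $1/2$ as $C\to\infty$.
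\end{corollary}

We next consider training the ReLU network $f(x)=\sum_ka_k\sigma(\ip{u_k}{x}+\beta_k)+b$. A gradient flow is a locally absolutely continuous solution of $\dot\theta=-\nabla J$ in all parameters, where $\sigma'(0)$ may be chosen in $[0,1]$. Call it \emph{symmetric} if, at all times, permuting $z$ permutes the predicted probabilities in the same way. Such a flow exists if $b(0)=0$ and relabelling the classes permutes the initial units: one restricts the differential inclusion to the parameters with this symmetry.

\begin{theorem}
Under Assumption 1, let $\|x\|\le\rho_0$ almost surely and $\lambda\in(0,\lambda_0)$. Consider a symmetric gradient flow in which some unit starts with
\[
\beta_k>\rho_0\sqrt{2J(0)/\lambda}\quad\text{and}\quad Pa_k+u_k^V\ne0,
\]
where $u_k^V$ is the component of $u_k$ in $V$. Then $J(t)-J^*=O(1/t)$, so the feature distances converge as in Theorem 1.
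\end{theorem}

For example, start on the cubes with the separating units $\sigma(x_c-1)$ and output weights $e_c$. Add $C$ units with $a=u=\varepsilon Pe_c$ and a large common bias. For small $\varepsilon$, the initial separability is exactly $1$. The flow drives it to $\Sep(z)$, which is close to $1/2$ for large $C$.

The next theorem needs no symmetry and puts ordinary weight decay on every layer.

\begin{theorem}
Let $x$ have full support in $\R^d$, and let $\Pro(y=c\mid x)=p_c(Mx+b^*)$ with $PM=M\ne0$. Fix a fully connected ReLU architecture with weight matrices $W_1,\dots,W_D$, $D\ge2$, free biases, and hidden widths at least $\operatorname{rank}M$. Let $\phi$ be its last hidden layer. Along any sequence with $\lambda\to0$ for which $L+\frac\lambda2\sum_l\|W_l\|_F^2$ is within $o(\lambda)$ of its infimum, we have $L\to L^*$ and
\[
\|\phi(x)-\phi(x')\|\to\big\|(M^TM)^{\frac{D-1}{2D}}(x-x')\big\|\quad\text{for all }x,x'.
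\]
\end{theorem}

This covers all nontrivial mixtures of Gaussians with a common nonsingular covariance. Both \textbf{Theorem 1} and \textbf{Theorem 3} reduce the problem to the separability of linear features, which we now compute.

\begin{theorem}
\textup{(a)} Let the classes be $\mathcal N(\mu_c,\Sigma)$ with $\Sigma\succ0$. Let $\Omega$ be the average over $c\ne c'$ of $\Sigma^{-1/2}(\mu_c-\mu_{c'})(\mu_c-\mu_{c'})^T\Sigma^{-1/2}$. Every linear feature map has
\[
\Sep\le\tfrac12+\tfrac13\|\Omega\|_F.
\]
\textup{(b)} For the Gaussian mixture of Section 2, $\|\Omega\|_F=\Delta^2/\sqrt{C-1}$, and $\Sep(z)$ equals
\[
G_C(\Delta)=\frac12+\frac1\pi\int_0^\infty(1+t^2)^{-\frac{C-1}2}
\exp\Big(\frac{-\Delta^2t^2}{3(1+t^2)}\Big)\sin\Big(\frac{\Delta^2t}{\sqrt{12}\,(1+t^2)}\Big)\frac{dt}t .
\]
\textup{(c)} For that mixture, $L^*$ and $C$ determine $\Delta$. Moreover,
\begin{align*}
G_C(\Delta)&=1-(L^*)^{2/3+o(1)}&&\text{as $L^*\to0$ with $C$ fixed},\\
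G_C(\Delta)&=\Phi\Big(\frac{4\log(1/L^*)}{\sqrt{3C}}\Big)+o(1)&&\text{as $C\to\infty$, uniformly in $\Delta$}.
\end{align*}
\end{theorem}

On the Gaussian mixture, $G_C(\Delta)$ is the separability attained by the optimal features in \textbf{Theorem 1}, and its limit at every depth in \textbf{Theorem 3}. The Bayes loss vanishes once $\Delta^2\gg\log C$. A fixed advantage over chance needs $\Delta^2$ of order $\sqrt C$, so the Bayes loss must be exponentially small in $\sqrt C$. In this sense more classes make separation harder. The opposite trend in \cite{dc} was derived for line-shaped classes, a hypothesis that these optimal features violate. The effect of dimension on one-shot accuracy for a \emph{given} geometry was analyzed in \cite{sorscher}. What is new here is the identification of the learnt geometry.

We now turn to a mechanism that does produce compact classes. Insert a linear embedding layer $B$ between a 1-Lipschitz body $\psi:\R^d\to\R^m$ and the Softmax layer:
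\begin{equation}\label{eq:emb}
\phi(x)=B\psi(x),\qquad J_{\rm emb}=L+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big).
\end{equation}
The body ranges over all 1-Lipschitz maps. The classes may now have any shape and need not be linearly separable.

\begin{assumption}
The label is uniform, and $\operatorname{Var}(h(x)\mid y)\le1$ for every 1-Lipschitz real function $h$. There are sets $E_1,\dots,E_C$ at mutual distances at least $\gamma>0$ such that $\E\operatorname{dist}(x,E_y)\le\eta\gamma$, where $0<\eta\le1/C$.
\end{assumption}

The variance condition is a weak form of the isoperimetry used in \cite{bubeck}. It holds whenever each class is a 1-Lipschitz image of a standard Gaussian, in any dimension.

\begin{theorem}
Under Assumption 2, let $k=\lceil16\log C\rceil$, $m,n\ge k$ and $\lambda=\eta\gamma/\sqrt{Ck}$. There is an absolute constant $K$ such that every network with $J_{\rm emb}\le2\inf J_{\rm emb}$ satisfies
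\[
L\le K\eta\log(1/\eta),\qquad \Sep(\phi)\ge1-K\Big(\frac{\log C}{\gamma^2}+\sqrt\eta\Big).
\]
\end{theorem}

By \textbf{Theorem 4}(a), a linear layer cannot achieve this just by projecting the input. Weight decay on the two factors favours a product $AB$ of low rank. To classify through such a product, the body must first remove most of the within-class noise.

This gain does not survive arbitrarily accurate minimization of the loss. Call the features \emph{visible} if all differences $\phi(x)-\phi(x')$ lie in the row space of $PA$. This holds in any architecture whose feature layer $B\psi(x)$ is linear and stationary under weight decay, since stationarity reads $\lambda B=(PA)^T\E[(e_y-p(f))\psi^T]$.

\begin{theorem}
Consider the Gaussian mixture with $C\to\infty$ and $\log C\ll\Delta^2\ll\sqrt C$. Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[\textup{(a)}] All visible features with $L-L^*\le(L^*)^{4+\varepsilon}$ have $\Sep\le\frac12+o(1)$.
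\item[\textup{(b)}] Some ReLU networks with visible features have $L-L^*\le(L^*)^{4-\varepsilon}$ and $\Sep\to1$.
\end{enumerate}
\end{theorem}

Part (a) allows any measurable $\phi$. It is therefore independent of the architecture and the optimizer, and it remains true if the inputs are observed through an invertible nonlinear distortion. The following corollary compares three ways of training on the same data.

\begin{corollary}
In the setting of Theorem 6, let the body range over all 1-Lipschitz maps, with $m,n\ge C$. Put $\lambda_1=\Delta/(2C\sqrt{Ck})$, with $k$ as in Theorem 5. Global minimizers behave as follows.
\begin{enumerate}
\item[\textup{(i)}] With $\phi=\psi$ and objective $L+\frac\lambda2\|A\|_F^2$, we have $\Sep=G_C(\Delta)\to\frac12$ for every choice of $\lambda>0$. For $\lambda=\lambda_1$, we also have $L\to0$.
\item[\textup{(ii)}] With the embedding layer and $\lambda=\lambda_1$, we have $L\to0$ and $\Sep\to1$.
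\item[\textup{(iii)}] With the embedding layer and $0<\lambda\le(L^*)^5$, we have $L/L^*\to1$ and $\Sep\le\frac12+o(1)$.
\end{enumerate}
\end{corollary}

By (ii) and (iii), lowering the loss along a single regularization path can take the separability from perfect to chance level.

\medskip
\noindent\textbf{Dependence on the dataset and the architecture}: \textbf{Theorem 1} is exact at every loss value, but it needs symmetric data with linear scores. \textbf{Theorem 3} removes the symmetry only in the limit of small weight decay. \textbf{Theorem 5} allows general data, but it needs a Lipschitz constraint on the body. Biases are unpenalized throughout. Only \textbf{Theorem 2} concerns a training algorithm, and it does not cover generic random initialization.

\section{Experiments}

We ran no new experiments. We can, however, compare \textbf{Theorem 4} with the test-set measurements in Table 1 of \cite{dc}. We treat each reported loss as the Bayes loss of a ten-class Gaussian mixture, which leaves no free parameter. The values of $\Delta$ and $G_{10}$ below are rough evaluations from normal approximations and low-order quadrature. No proof relies on them.

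\begin{center}
\begin{tabular}{lccccc}
\toprule
Dataset & Loss & $\Delta$ & Lower bound in \cite{dc} & $G_{10}(\Delta)$ & Mean measured value\\
\midrule
MNIST & 0.0298 & $\approx6.0$ & 0.725 & $\approx0.97$ & 0.98\\
CIFAR-10 & 0.4516 & $\approx3.8$ & 0.575 & $\approx0.84$ & 0.79\\
\bottomrule
\end{tabular}
\end{center}

The agreement is only suggestive. These datasets do not satisfy Assumption 1, and the measurements cover ten selected pairs of classes.

\section{Conclusions}

We have determined the features that minimize the regularized cross-entropy loss on symmetric problems, and from them the exact separability of the classes. In this setting the loss never contracts a class, so it can vanish while distance comparisons are no better than chance. A linear embedding layer with weight decay restores separation, provided that the loss is not driven too close to its Bayes value. The main case left open is that of deep networks with a fixed Frobenius penalty on every layer. There the two effects compete, and it would be useful to know the depth at which compactness prevails.

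\begin{thebibliography}{99}
\small
\bibitem{bleakley} K.~Bleakley and A.~Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.
\bibitem{bubeck} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{dai} Z.~Dai, M.~Karzand and N.~Srebro. Representation costs of linear neural networks: analysis and design. \emph{NeurIPS}, 2021.
\bibitem{dc} R.~Das and S.~Chaudhuri. On the separability of classes with the cross-entropy loss function. arXiv:1909.06930, 2019.
\bibitem{e} W.~E and S.~Wojtowytsch. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420, 2020.
\bibitem{galanti} T.~Galanti, A.~Gy\"orgy and M.~Hutter. On the role of neural collapse in transfer learning. \emph{ICLR}, 2022.
\bibitem{garrod1} C.~Garrod and J.~P.~Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169, 2024.
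\bibitem{garrod2} C.~Garrod, J.~P.~Keating and C.~Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.
\bibitem{gil} J.~Gil-Pelaez. Note on the inversion theorem. \emph{Biometrika}, 38:481--482, 1951.
\bibitem{hong} W.~Hong and S.~Ling. Beyond unconstrained features: neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.
\bibitem{hui} L.~Hui, M.~Belkin and P.~Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384, 2022.
\bibitem{jacot1} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem{jacot2} A.~Jacot, P.~S\'uken\'ik, Z.~Wang and M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887, 2024.
\bibitem{kirszbraun} M.~D.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund.\ Math.}, 22:77--108, 1934.
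\bibitem{liu} W.~Liu, Y.~Wen, Z.~Yu and M.~Yang. Large-margin softmax loss for convolutional neural networks. \emph{ICML}, 2016.
\bibitem{lu} J.~Lu and S.~Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.
\bibitem{lyu} K.~Lyu, Z.~Li, R.~Wang and S.~Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. \emph{NeurIPS}, 2021.
\bibitem{papyan} V.~Papyan, X.~Y.~Han and D.~L.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem{sorscher} B.~Sorscher, S.~Ganguli and H.~Sompolinsky. Neural representational geometry underlies few-shot concept learning. \emph{PNAS}, 119(43), 2022.
\bibitem{sukenik2} P.~S\'uken\'ik, C.~Lampert and M.~Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. Preprint, 2025.
\bibitem{sukenik1} P.~S\'uken\'ik, M.~Mondelli and C.~Lampert. Neural collapse versus low-rank bias: is deep neural collapse really optimal? arXiv:2405.14468, 2024.
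\bibitem{sun} Y.~Sun, Y.~Chen, X.~Wang and X.~Tang. Deep learning face representation by joint identification-verification. \emph{NeurIPS}, 2014.
\bibitem{wang} F.~Wang, J.~Cheng, W.~Liu and H.~Liu. Additive margin softmax for face verification. \emph{IEEE Signal Processing Letters}, 25(7), 2018.
\bibitem{wen} Y.~Wen, K.~Zhang, Z.~Li and Y.~Qiao. A discriminative feature learning approach for deep face recognition. \emph{ECCV}, 2016.
\bibitem{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375, 2021.
\end{thebibliography}

\section{Supplementary Material}

\subsection{Proof of Theorem 1}

We write $J-J^*$ as a sum of nonnegative terms and then read off the features.

\emph{The identity.} Put $R=p(rz)-p(sz)$. The Bregman divergence of the log-sum-exp function is a Kullback--Leibler divergence, so
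\[
L-\ell(s)=\E\,\KL\big(p(sz)\,\|\,p(f)\big)-\E\ip{R}{f-sz}.
\]
Since $\E\ip Rz=-\ell'(s)=\lambda(C-1)$, this gives
\begin{equation}\label{eq:gap}
J-J^*=\E\,\KL\big(p(sz)\,\|\,p(f)\big)+\frac\lambda2\big(\|A\|_F^2+\|U\|_F^2\big)-\E\ip Rf.
\end{equation}
Let $q_{ij}=\phi(x)-\phi(\tau_{ij}x)$. The map $\tau_{ij}$ preserves the law of $x$, fixes $w_{ij}$ and reverses the sign of $\delta_{ij}$. Hence \textbf{Lemma 1} gives
\[
\E\ip Rf=\sum_{i<j}\E\big[w_{ij}\delta_{ij}\ip{v_{ij}}{f(x)}\big]
=\frac12\sum_{i<j}\E\big[w_{ij}\delta_{ij}\ip{A^Tv_{ij}}{q_{ij}}\big].
\]
These terms are integrable because $w_{ij}|\delta_{ij}|\le1$ and $f$ is Lipschitz. Let $\bar P(z,\xi)=(z,0)$. By \textbf{Lemma 1} and the choice of $s$, we have $\E[w_{ij}\delta_{ij}^2]=2\lambda/C$. Together with \eqref{eq:basic}, this yields
\[
\frac14\sum_{i<j}\E[w_{ij}\delta_{ij}^2]\big(\|A^Tv_{ij}\|^2+\|Uv_{ij}\|^2\big)
=\frac\lambda2\big(\|PA\|_F^2+\|U\bar P\|_F^2\big).
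\]
Substituting the last two displays in \eqref{eq:gap} and completing the square,
\begin{align}
J-J^*={}&\E\,\KL\big(p(sz)\,\|\,p(f)\big)+\frac\lambda2\|A-PA\|_F^2+\frac\lambda2\|U-U\bar P\|_F^2\notag\\
&+\frac14\sum_{i<j}\E\big[w_{ij}\|\delta_{ij}A^Tv_{ij}-q_{ij}\|^2\big]
+\frac14\sum_{i<j}\E\big[w_{ij}\big(\delta_{ij}^2\|Uv_{ij}\|^2-\|q_{ij}\|^2\big)\big].\label{eq:sos}
\end{align}
Since $\psi$ is 1-Lipschitz, \eqref{eq:basic} gives $\|q_{ij}\|\le|\delta_{ij}|\,\|Uv_{ij}\|$. Every integrand in \eqref{eq:sos} is therefore nonnegative, and $J\ge J^*$.

\emph{The features.} Suppose that $J\to J^*$. Then $A$ and $U$ are bounded in norm. Every subsequence has a further subsequence along which all integrands in \eqref{eq:sos} tend to zero almost surely. It suffices to work along such a subsequence.

The first term gives $Pf(x)\to sz$ almost surely. Fix $i<j$. By symmetry, $\delta_{ij}\ne0$ with positive probability. Choose such a point $x$ for which the convergences hold at both $x$ and $\tau_{ij}x$. At this point,
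\[
PAq_{ij}\to s\delta_{ij}v_{ij},\qquad q_{ij}-\delta_{ij}A^Tv_{ij}\to0,\qquad \|q_{ij}\|^2-\delta_{ij}^2\|Uv_{ij}\|^2\to0.
\]
The first two limits give $PAA^Tv_{ij}\to sv_{ij}$. The $v_{ij}$ span $V$, so $PAA^TP\to sP$. In particular $\|A^Tv_{ij}\|^2\to2s$, and the last two limits give $\|Uv_{ij}\|^2\to2s$.

A quadratic form on $V$ is determined by its values at the $v_{ij}$, by polarization in the basis $(v_{iC})_{i<C}$. Since also $\|U-U\bar P\|_F\to0$, we obtain $U^TU\to s\bar P$. Now
\[
\frac{\|Pf(x)-Pf(x')\|}{\|PA\|_{\rm op}}\le\|\phi(x)-\phi(x')\|\le\|U(x-x')\|,
\]
and both ends tend to $\sqrt s\,\|z-z'\|$ almost surely. The penalty tends to $\lambda(C-1)s$, so $L\to\ell(s)$. Applying this to a constant sequence covers the case $J=J^*$.

\emph{Attainment.} Let the columns of $O\in\R^{C\times(C-1)}$ be an orthonormal basis of $V$. Take $Ux=\sqrt s\,O^Tz$, $A=\sqrt s\,O$, $\psi(h)=\sigma(h+t\mathbf 1)$ and $b=-tA\mathbf 1$. The penalty is $\lambda(C-1)s$. Also $\|f(x)\|\le s\|z\|$, and $f(x)=sz$ whenever $\sqrt s\,\|z\|\le t$. Hence $J\to J^*$ as $t\to\infty$ by dominated convergence, with equality at finite $t$ if $z$ is bounded. \qed

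\medskip
\noindent\textbf{Proof of Corollary 1}: Put $\pi=p(sz-me_y)$. The residual is now
\[
R=e_y-\pi=\sum_{j\ne y}\pi_j(e_y-e_j).
\]
Give the pair $\{y,j\}$ the weight $\pi_j/(z_y-z_j)>0$, and give all other pairs the weight zero. Then $R=\sum_{i<j}w_{ij}\delta_{ij}v_{ij}$, with $w_{ij}$ invariant under $\tau_{ij}$ and $w_{ij}|\delta_{ij}|\le1$. The second identity of \textbf{Lemma 1} follows as before. The function $\ell$ is nonnegative, decreasing and strictly convex, so $s_\lambda$ is well defined. The proof above now applies with $\KL(\pi\,\|\,p(f-me_y))$ as its first term, provided that we choose the point $x$ with $w_{ij}(x)>0$.

For the cubes, put $X=x_2-x_3$ and $Y=2x_1-x_2-x_3$. Then
\[
\|z_1-z_3\|^2-\|z_1-z_2\|^2=\ip{PX}{PY}=\sum_iX_iY_i-\frac1C\Big(\sum_iX_i\Big)\Big(\sum_iY_i\Big).
\]
The last term and the two terms with $i\in\{c,c'\}$ are bounded in $L^1$, uniformly in $C$. The remaining $C-2$ terms are independent, with a fixed, centered, bounded and nondegenerate law. The central limit theorem gives $\Sep(z)\to1/2$. \qed

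\subsection{Proof of Theorem 2}

We bound the time integral of $J-J^*$, using the special unit to control the residual.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. The chain rule is thus valid for any choice of $\sigma'(0)$, and $\dot J=-\|\dot\theta\|^2$ almost everywhere. Consequently $J$ is nonincreasing, and $\|A\|_F^2+\|U\|_F^2\le2J(0)/\lambda$ at all times.

Let $R=p(rz)-p(f(x))\in V$. By symmetry, $\E R$ and the columns of $\E[R\xi^T]$ are permutation-invariant vectors in $V$, so they vanish. The matrix $\E[Rz^T]$ commutes with all permutations and has range in $V$, so it equals $\rho(t)P$ for a scalar $\rho(t)$.

As long as $\beta_k>\rho_0\sqrt{2J(0)/\lambda}$, the special unit is active on almost every input, and $\dot\beta_k=\ip{a_k}{\E R}=0$. It therefore stays active forever. Its weights obey
\[
\dot a_k=\rho u_k^V-\lambda a_k,\qquad \dot u_k^V=\rho Pa_k-\lambda u_k^V.
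\]
Thus $\zeta=Pa_k+u_k^V$ satisfies $\dot\zeta=(\rho-\lambda)\zeta$. Since $\|\zeta\|\le2\sqrt{J(0)/\lambda}$, we get
\begin{equation}\label{eq:rho}
\int_0^T(\rho-\lambda)\,dt\le K_0:=\log\frac{2\sqrt{J(0)/\lambda}}{\|\zeta(0)\|}\qquad\text{for all }T.
\end{equation}

Put $N=\frac14\sum_j(\|a_j\|^2+\|u_j\|^2+\beta_j^2)$, where the sum is over all units. From $h\sigma'(h)=\sigma(h)$ and $\E R=0$, we obtain
\[
\dot N=\E\ip Rf-\frac\lambda2\big(\|A\|_F^2+\|U\|_F^2\big).
\]
With $s=s_\lambda$, convexity in the logits gives $L-\ell(s)\le\E\ip R{sz-f}=s(C-1)\rho-\E\ip Rf$. Therefore
\[
J-J^*\le s(C-1)(\rho-\lambda)-\dot N.
\]
Integrating, and using \eqref{eq:rho} and the monotonicity of $J$, we find
\[
T\big(J(T)-J^*\big)\le s(C-1)K_0+N(0).
\]
\textbf{Theorem 1} supplies $J\ge J^*$ and the convergence of the distances. \qed

\subsection{Proof of Theorem 3}

We show that each activation pattern of nonvanishing volume yields an optimal factorization of $M$. We first record a standard fact about such factorizations \cite{dai}.

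\begin{lemma}
Let $M$ have singular values $\varsigma_i$, and put $c(M)=D\sum_i\varsigma_i^{2/D}$. The minimum of $\sum_l\|B_l\|_F^2$ over factorizations $M=B_D\cdots B_1$, with inner dimensions at least $\operatorname{rank}M$, is $c(M)$. At any minimizer, $Q=B_{D-1}\cdots B_1$ satisfies $Q^TQ=(M^TM)^{(D-1)/D}$.
\end{lemma}
\noindent\textbf{Proof}: H\"older's inequality for Schatten quasi-norms gives $(\sum_i\varsigma_i^{2/D})^{D/2}\le\prod_l\|B_l\|_F$. The lower bound follows from the AM--GM inequality. It is attained by splitting each singular value into $D$ equal factors.

At a minimizer, replace $(B_l,B_{l+1})$ by $(e^{tH}B_l,B_{l+1}e^{-tH})$, for an arbitrary symmetric $H$, and differentiate at $t=0$. This gives $B_lB_l^T=B_{l+1}^TB_{l+1}$. Repeated substitution yields $(B_l\cdots B_1)^T(B_l\cdots B_1)=(B_1^TB_1)^l$. Now compare $l=D-1$ with $l=D$. \qed

\medskip
We may assume $Pb^*=b^*$. Use an optimal factorization as the weights of the network. Add a bias $t\mathbf 1$ before each ReLU and subtract it afterwards through the next bias. Letting $t\to\infty$ shows, by dominated convergence, that the infimum of the objective is at most $L^*+\lambda c(M)/2$. Along the given sequence, therefore,
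\begin{equation}\label{eq:cost}
L\to L^*,\qquad \limsup\sum_l\|W_l\|_F^2\le c(M).
\end{equation}
Since $L-L^*=\E\,\KL(p(Mx+b^*)\,\|\,p(f))$, we have $Pf(x)\to Mx+b^*$ in probability. The networks are uniformly Lipschitz and $x$ has full support, so this convergence is locally uniform.

Fix a ball about the origin. An activation pattern is a list $S_1,\dots,S_{D-1}$ of diagonal zero-one matrices, and there are finitely many patterns. Pass to a subsequence along which the weights converge, say to $\bar W_l$, and the volume occupied by each pattern in the ball converges.

Take a pattern with positive limiting volume. On its region, $Pf(x)-Mx-b^*$ is affine and tends to zero uniformly. Its linear part must tend to zero, since otherwise the regions would lie, along a subsequence, in slabs of vanishing width. Thus
\[
M=(P\bar W_D)(S_{D-1}\bar W_{D-1})\cdots(S_1\bar W_1).
\]
By \textbf{Lemma 2} and \eqref{eq:cost},
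\[
c(M)\le\|P\bar W_D\|_F^2+\sum_{l<D}\|S_l\bar W_l\|_F^2\le\sum_l\|\bar W_l\|_F^2\le c(M).
\]
Hence $S_l\bar W_l=\bar W_l$ for all $l<D$, and the factorization is optimal. On this region the Jacobian of $\phi$ tends to $Q=\bar W_{D-1}\cdots\bar W_1$, which does not depend on the pattern.

The other patterns have vanishing volume and bounded Jacobians. So $\nabla\phi\to Q$ in $L^1$ of the ball. By the Arzel\`a--Ascoli theorem, $\phi(x)-\phi(0)\to Qx$ uniformly there. \textbf{Lemma 2} gives $Q^TQ=(M^TM)^{(D-1)/D}$ for every such subsequence. The distances therefore converge along the whole sequence. \qed

\subsection{Proof of Theorem 4}

\emph{(a)} The zero map has $\Sep=0$, so let $\phi(x)=Qx$ with $Q\ne0$. After whitening, we may assume $\Sigma=I$. Use an eigenbasis of $H=Q^TQ$, and rescale its eigenvalues so that $\sum_jh_j^2=1$.

Fix $c,c'$ and put $\nu=\mu_c-\mu_{c'}$. The vectors
\[
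X=x_2-x_3\sim\mathcal N(\nu,2I),\qquad Y=2x_1-x_2-x_3\sim\mathcal N(\nu,6I)
\]
are jointly Gaussian and uncorrelated, hence independent. The event defining $\Sep$ is $\ip X{HY}>0$. (This elementary factorization also appears in \cite{bleakley}.) For independent $u\sim\mathcal N(\alpha,1)$ and $v\sim\mathcal N(\alpha',1)$, Gaussian integration gives
\[
\E e^{ituv}=(1+t^2)^{-1/2}\exp\Big(\frac{2it\alpha\alpha'-t^2(\alpha^2+\alpha'^2)}{2(1+t^2)}\Big).
\]
So $T=\ip X{HY}/\sqrt{12}$ has the characteristic function
\begin{equation}\label{eq:cf}
\chi(t)=e^{-\Gamma(t)}\exp\Big(\sum_j\nu_j^2\,\frac{ith_j/\sqrt{12}-t^2h_j^2/3}{1+t^2h_j^2}\Big),
\qquad \Gamma(t)=\frac12\sum_j\log(1+t^2h_j^2).
\end{equation}
As $T$ has no atoms, the inversion formula \cite{gil} gives
\begin{equation}\label{eq:inv}
\Pro(T>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\chi(t)\,\frac{dt}t.
\end{equation}
Use $\sin u\le u$ for $u\ge0$, average over the pairs of classes, and apply the Cauchy--Schwarz inequality together with $u/(1+u)^2\le\log(1+u)$. The average of $\operatorname{Im}\chi(t)$ is then at most
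\[
\frac{e^{-\Gamma}}{\sqrt{12}}\sum_j\Omega_{jj}\frac{th_j}{1+t^2h_j^2}
\le\frac{\|\Omega\|_F}{\sqrt{12}}\,e^{-\Gamma}\sqrt{2\Gamma}.
\]
We have $\log(1+t^2)\le2\Gamma\le t^2$ and $2\Gamma\le e^\Gamma$. Hence $e^{-\Gamma}\sqrt{2\Gamma}\le\min(t,t^{-1/2})$, whose integral against $dt/t$ is $3$. Since $3/(\pi\sqrt{12})<1/3$, part (a) follows.

\emph{(b)} By \eqref{eq:basic}, $\Omega=\Delta^2P/(C-1)$. For the formula, take $H$ to be the identity on $V$ in \eqref{eq:cf} and \eqref{eq:inv}. Neither equation uses the normalization of $H$.

\emph{(c)} For each $s>0$, the loss $\ell(s)$ strictly decreases with $r$. Since $L^*=\min_s\ell(s)$ is attained at $s=r>0$, it strictly decreases with $\Delta$. For $j\ne y$, we have $z_y-z_j\sim\mathcal N(r,2)$. Thus $\log(1+u)\le u$ gives
\begin{equation}\label{eq:ell}
\ell(s)\le(C-1)e^{-sr+s^2}.
\end{equation}
Take $s=r/2$ in this bound. Also note that the Bayes logits incur a loss of at least $\log2$ when $z_j>z_y$. We obtain
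\[
(\log2)\,\Phi(-\Delta/2)\le L^*\le(C-1)e^{-\Delta^2/8},
\]
and therefore
\begin{equation}\label{eq:bayes}
\log(1/L^*)=\Delta^2/8+O\big(\log C+\log(1+\Delta)\big).
\end{equation}

Let $C$ be fixed, and put $e=\nu/\Delta$. The Gaussian pair $(X,Y)/\Delta$ obeys a large deviation principle with speed $\Delta^2$ and rate
\[
I(u,v)=\|u-e\|^2/4+\|v-e\|^2/12.
\]
Suppose that $\ip uv\le0$. Either one vector is zero, or their angles with $e$ sum to at least $\pi/2$. A vector at angle $\theta$ from $e$ is at distance at least $\sin\min(\theta,\pi/2)$ from $e$. In both cases $\|u-e\|^2+\|v-e\|^2\ge1$, so $I\ge1/12$. This value is approached within the open set $\ip uv<0$ by $(e,-te)$ as $t\downarrow0$. Hence $\log(1-G_C)=-(1+o(1))\Delta^2/12$. With \eqref{eq:bayes}, this gives the exponent $2/3$.

Now let $C\to\infty$. For independent standard Gaussians $g,g'$ on $V$,
\[
\ip XY=\Delta^2+\ip\nu{\sqrt2\,g+\sqrt6\,g'}+\sqrt{12}\,\ip g{g'}.
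\]
To prove uniformity, it suffices to treat sequences with $\Delta^2/\sqrt C\to a\in[0,\infty]$. If $a<\infty$, the middle term has variance $8\Delta^2=o(C)$, and the central limit theorem gives $G_C\to\Phi(a/\sqrt{12})$. If $a=\infty$, Chebyshev's inequality gives $1-G_C\le(8\Delta^2+12C)/\Delta^4\to0$. In both cases, \eqref{eq:bayes} shows that $4\log(1/L^*)/\sqrt{3C}\to a/\sqrt{12}$. \qed

\subsection{Proof of Theorem 5}

We construct a network with a small objective, and then show that every comparable network separates the classes. Put $t=\log(C/\eta)$, so that $1\le t\le2\log(1/\eta)$.

\emph{A network with a small objective.} Draw $\omega_1,\dots,\omega_C$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, $\Pro(\ip{\omega_i}{\omega_j}>1/2)\le e^{-k/8}\le C^{-2}$ for $i\ne j$. We can therefore fix unit vectors $\omega_c$ whose pairwise inner products are at most $1/2$.

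The map equal to $\gamma\omega_c/2$ on $E_c$ is 1-Lipschitz on $\bigcup_cE_c$. Kirszbraun's theorem \cite{kirszbraun} states that a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. Let $\psi:\R^d\to\R^k\subset\R^m$ be such an extension, and take
\[
f_j(x)=\frac{4t}\gamma\ip{\omega_j}{\psi(x)}.
\]
On $E_y$, we have $f_y-f_j\ge t$ for all $j\ne y$, so the loss there is at most $Ce^{-t}=\eta$. For each label, the loss is $(8t/\gamma)$-Lipschitz in $x$. Hence $L\le\eta+8t\eta$.

The matrix with rows $4t\omega_j/\gamma$ has rank at most $k$, so its singular values sum to at most $4t\sqrt{Ck}/\gamma$. Splitting its singular value decomposition evenly between $A$ and $B$ gives a penalty of at most $4\lambda t\sqrt{Ck}/\gamma=4t\eta$. Thus $\inf J_{\rm emb}\le13t\eta$. Every network in the theorem consequently satisfies
\begin{equation}\label{eq:budget}
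L\le26t\eta,\qquad \|A\|_F\|B\|_F\le26t\sqrt{Ck}/\gamma.
\end{equation}
The first inequality is the claimed bound on the loss.

\emph{Most margins are large.} If a point has loss $l\le1$, then $\sum_{j\ne y}e^{f_j-f_y}=e^l-1\le2l$. For $j$ uniform among the wrong classes, Markov's inequality therefore gives
\[
\Pro(f_y-f_j<t/4)\le L+\frac{2Le^{t/4}}{C-1}\le5L\eta^{-1/4}=O(\sqrt\eta).
\]
Since the label is uniform, this bound applies to both $(x_1,c,c')$ and $(x_3,c',c)$. Let $\alpha_c$ denote row $c$ of $A$. Adding the two margins cancels the biases. So, outside an event of probability $O(\sqrt\eta)$,
\begin{equation}\label{eq:margin}
\ip{\alpha_c-\alpha_{c'}}{\phi(x_1)-\phi(x_3)}\ge t/2.
\end{equation}

\emph{The classes are compact.} Each coordinate of $B\psi$ is Lipschitz, with constant at most the norm of the corresponding row of $B$. Assumption 2 thus gives
\[
\E\big[\|\phi(x_1)-\phi(x_2)\|^2\bigm|c,c'\big]\le2\|B\|_F^2.
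\]
By \eqref{eq:basic}, the average of $\|\alpha_c-\alpha_{c'}\|^2$ over $c\ne c'$ is $2\|PA\|_F^2/(C-1)\le4\|A\|_F^2/C$.

If \eqref{eq:margin} holds and the separation event fails, then $\|\alpha_c-\alpha_{c'}\|\,\|\phi(x_1)-\phi(x_2)\|\ge t/2$. By Markov's inequality and \eqref{eq:budget}, this has probability at most
\[
\frac{32\|A\|_F^2\|B\|_F^2}{Ct^2}\le\frac{32\cdot26^2\,k}{\gamma^2}=O\Big(\frac{\log C}{\gamma^2}\Big).
\]
Adding the two failure probabilities completes the proof. \qed

\subsection{Proof of Theorem 6}

By \eqref{eq:bayes}, $L^*=e^{-(1+o(1))r^2/4}$. With probability tending to one,
\begin{equation}\label{eq:typ}
\max_{i,j}|g_i-g_j|\le4\sqrt{\log C}=o(r),\qquad\|z\|\le C.
\end{equation}

\emph{(a)} Put $\pi=p(rz)$ and $t_j=\log(p_j(f)/\pi_j)$. Then
\[
L-L^*=\E\sum_j\pi_j\big(e^{t_j}-1-t_j\big),
\]
and each summand is nonnegative. For large $C$, the left side is at most $e^{-(1+\varepsilon/5)r^2}$. By Markov's inequality, the sum is at most $e^{-(1+\varepsilon/6)r^2}$ with probability tending to one.

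On \eqref{eq:typ}, $\min_j\pi_j\ge e^{-(1+o(1))r^2}$. Hence $e^{t_j}-1-t_j\le e^{-\varepsilon r^2/7}$ for all $j$. As $r^2\gg\log C$, this gives $\max_j|t_j|\le C^{-10}$ for large $C$. Since $Pf-rz=P(t_1,\dots,t_C)^T$, we conclude that $\|Pf/r-z\|\le C^{-9}$ with probability tending to one. In particular, $PA\ne0$.

By visibility, $\phi(x)-\phi(x')=(PA)^+\big(Pf(x)-Pf(x')\big)$, where $+$ denotes the pseudoinverse. Let $Q$ be $(PA)^+$ rescaled to operator norm one, so that $\Sep(\phi)=\Sep(QPf/r)$. With probability tending to one, replacing $Pf/r$ by $z$ changes the two squared distances by $O(C^{-8})$.

For the features $Qz$, the difference of those squared distances is $\ip X{Q^TQY}$, with $X,Y$ as in the proof of \textbf{Theorem 4}. In an eigenbasis of $Q^TQ$, it equals $X_1Y_1+Z$, where $X_1,Y_1,Z$ are independent and $X_1,Y_1$ are Gaussian with variances $2$ and $6$. Splitting according to whether $|X_1|\le u$ and using the Gaussian density bounds gives
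\[
\Pro\big(|X_1Y_1+Z|\le u^2\big)\le2u.
\]
The replacement therefore changes the separability by $o(1)$, uniformly in $Q$. \textbf{Theorem 4} now gives
\[
\Sep(\phi)\le\frac12+\frac{\Delta^2}{3\sqrt{C-1}}+o(1)=\frac12+o(1).
\]

\emph{(b)} Put $\theta=1-\varepsilon/8$ and
\[
h_c(z)=r\max\big(z_c,\ \max_jz_j-\theta r\big),\qquad\phi=Ph,\qquad A=I,\qquad b=0.
\]
These features are visible, and a ReLU network with a linear feature layer computes them. We have $h_y\ge rz_y$ and $\sum_ce^{h_c}\le(1+Ce^{-\theta r^2})\sum_ce^{rz_c}$. Hence, for large $C$,
\[
L-L^*\le Ce^{-\theta r^2}\le(L^*)^{4-\varepsilon}.
\]
On \eqref{eq:typ}, we have $z_y-z_j>\theta r$ for all $j\ne y$, so $\phi(x)=\theta r^2Pe_y$ exactly. Thus $\Sep\to1$. \qed

\subsection{Proof of Corollary 2}

Minimizers exist. Indeed, we may normalize $\psi(0)=0$ and $b=Pb$. The matrices and $b$ are then bounded on sublevel sets, and the Arzel\`a--Ascoli theorem applies to $\psi$.

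\emph{(i)} Let $s\in(0,r)$ solve $-\ell'(s)=\lambda(C-1)s$, and put $\lambda'=\lambda s$, so that $s=s_{\lambda'}$. Rewrite any network with $U=\sqrt s\,I$, body $h\mapsto\sqrt s\,\psi(h/\sqrt s)$ and last layer $A/\sqrt s$. Its logits are unchanged, and its features are rescaled by $\sqrt s$. Its objective \eqref{eq:J}, with parameter $\lambda'$, equals
\[
L+\frac\lambda2\|A\|_F^2+\frac\lambda2s^2(C-1).
\]
The last term is a constant, and the choice $\psi(z)=z$, $A=sP$ attains $J^*$. So \textbf{Theorem 1} applies to every minimizer and gives $\Sep=G_C(\Delta)$. This tends to $1/2$ by \textbf{Theorem 4}.

For $\lambda=\lambda_1$, compare with the logits $s'z$, where $s'=2(\log C)/r$. By \eqref{eq:ell}, the optimal objective is at most $C^{-1+o(1)}+\lambda_1s'^2C/2$, which tends to zero.

\emph{(ii)} The variance condition in Assumption 2 follows from the Gaussian Poincar\'e inequality. The sets
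\[
E_c=\{z\in V:z_c-z_j\ge r/2\text{ for all }j\ne c\}
\]
are at mutual distances at least $\gamma=\Delta/2$. Each contains its class mean, and $\Pro(z\notin E_y)\le Ce^{-r^2/16}$. By the Cauchy--Schwarz inequality, for large $C$,
\[
\E\operatorname{dist}(z,E_y)\le\E\big[\|g\|\mathbf 1_{z\notin E_y}\big]\le Ce^{-r^2/32}\le\gamma/C.
\]
\textbf{Theorem 5} with $\eta=1/C$ gives the claim.

\emph{(iii)} Take $\psi(z)=z$ and $A=B=\sqrt r\,P$. Comparison with this network shows that minimizers satisfy $L-L^*\le\lambda r(C-1)\le(L^*)^{9/2}$ for large $C$. Minimizers are stationary in $B$, so their features are visible. \textbf{Theorem 6}(a) completes the proof. \qed

\end{document}
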